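\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rp}{\mathbb{R}^+}
\DeclareMathOperator{\Supp}{Supp}

\title{A Note on Path-Independence between Sequential Binary Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sequential tests of one binary outcome may read the same data through different models and still both reach the truth. Wren (2025) showed that if the beliefs of one are a continuous function of those of the other, across priors, then their likelihood ratios obey a power law, and that path-independence forces the ratios to be equal. We give a short proof of both statements. Two sample paths fix the exponent, and a supremum over the prior gives the power law. Neither Cauchy's equation nor the original richness conditions are needed. An example shows that the variation of the prior, on which both proofs rest, cannot be dropped.
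\end{abstract}

\section{Introduction}

A decision rule fed with posterior beliefs inherits any misspecification of the model behind them. It therefore matters whether a belief formed under one model can be converted into the belief formed under another without knowing how it was reached. For binary tests, \citet[Lemma 1 and Proposition 1]{Wren} shows that a continuous conversion must act on likelihood ratios as a power law. If the conversion is also path-independent, the two tests can differ only in their priors.

Power laws are familiar from rules required to commute with Bayesian updating (e.g.\ \citealp{Genest}). The closest result of this kind that we know is in \citet[Section 4]{CMR}, where the exponent must also equal one if distorted signal laws are to remain probabilities. Those results let the experiment vary, whereas here it is fixed. See \citet{CE} for the related question of when a posterior depends only on time and the current value of an observed diffusion.

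We give a simpler proof of Wren's two results. The original argument builds maps between conditional supports, uses an overlap condition to match the conversions at different dates, uses a density condition to reach Cauchy's equation, and then appeals to the solution of that equation. We bypass all four steps, because the conversion maps never have to be determined. Divided by a suitable power they are bounded, and their suprema are the constants of the power law.

The idea of varying the prior and the closing use of Jensen's inequality are Wren's. The two devices we bring to the problem are standard elsewhere: a single scaling relation makes a function a power times a log-periodic factor (e.g.\ \citealp{Sornette}), and a supremum is unchanged by rescaling the variable.

One point of interpretation should be stated at the outset. Wren requires the same conversion maps to serve for all priors, but says so in the proof (Appendix A there) rather than in the definition. We put this requirement in the definition. Without it both results are false, even under all of Wren's other conditions, as Appendix~\ref{appB} shows. The proof itself consists of Section~\ref{main}, up to Proposition~\ref{p1}, and Appendix~\ref{appA}.

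\section{Setup}

\subsection{Path-Independence}

The data generate a filtration $\{\mathcal F_n\}_{n\ge1}$ on a path space $\Omega$. We write $\Rp=(0,\infty)$. Supports are closed supports within the state space, which is $(0,1)$ for beliefs and $\Rp$ for likelihood ratios.

\begin{definition}\label{dPI}
Let $\{X_n\}$ be an adapted process with $\Supp(X_n)\subseteq\Supp(X_{n+1})$ for all $n$. A process $\{Y_n\}$ is \emph{path-independent} with respect to $\{X_n\}$ if one continuous function $f$ gives $Y_n=f(X_n)$ almost surely for every $n\ge1$.
\end{definition}

This is Wren's Definition 1 in the functional form given in Remark 1 there, for the continuous, time-homogeneous dependence which that note studies.

\subsection{Sequential Inference}\label{st}

An outcome $B\in\{\theta,\theta_o\}$ is to be inferred, and the true law of the data given $B=b$ is $\mathbf P_b$. Two tests set the models $Q_\theta$ and $\hat Q_\theta$, respectively, against a null model $Q_{\theta_o}$. Their likelihood ratios (LRs) on $\mathcal F_n$ are
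\[
L_n=\frac{dQ_\theta|_n}{dQ_{\theta_o}|_n},\qquad
\hat L_n=\frac{d\hat Q_\theta|_n}{dQ_{\theta_o}|_n}.
\]
We assume throughout:
\begin{enumerate}
\item\label{null} The shared null model is correct: $Q_{\theta_o}=\mathbf P_{\theta_o}$.
\item\label{equiv} The measures $Q_\theta,\hat Q_\theta,\mathbf P_\theta,\mathbf P_{\theta_o}$ are equivalent on each $\mathcal F_n$.
\item\label{resolve} Both tests resolve correctly: $L_n,\hat L_n\to\infty$ $\mathbf P_\theta$-almost surely, and $L_n,\hat L_n\to0$ $\mathbf P_{\theta_o}$-almost surely.
\end{enumerate}
Wren's \emph{common tests} have these properties \citep[Section 2.2, items 2--3 and equation (3)]{Wren}. They also have time-homogeneous laws, satisfy $\mathbf P_\theta\ll Q_\theta,\hat Q_\theta$ on $\mathcal F_\infty$, and meet two richness conditions. We need none of these further assumptions.

By item~\ref{equiv} we may take all LRs to have values in $\Rp$, and `almost surely' is unambiguous at finite dates. For $m<n$ put $L_{n|m}=L_n/L_m$ and $\hat L_{n|m}=\hat L_n/\hat L_m$. With $E_o$ denoting expectation under the null,
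\begin{equation}\label{mean}
E_o[L_n]=E_o[\hat L_n]=1,\qquad
E_o[L_{n|m}\mid\mathcal F_m]=E_o[\hat L_{n|m}\mid\mathcal F_m]=1.
\end{equation}
Given prior odds $\alpha,\hat\alpha\in\Rp$, Bayes' rule gives posterior beliefs $\pi_n$ and $\hat\pi_n$ whose odds are $\alpha L_n$ and $\hat\alpha\hat L_n$.

\subsection{Inferential Redundancy}

\begin{definition}\label{dR}
The second test is \emph{inferentially redundant} with respect to the first if there are continuous maps $g_n:\Rp\to\Rp$, $n\ge1$, such that each prior $\alpha\in\Rp$ has a matching prior $\hat\alpha=g_0(\alpha)\in\Rp$ with
\begin{equation}\label{link}
g_n(\alpha L_n)=g_0(\alpha)\,\hat L_n\quad\text{almost surely, for all }n\ge1.
\end{equation}
It is \emph{path-independent to} the first if, in addition, $\{\hat\pi_n\}$ is path-independent with respect to $\{\pi_n\}$ for some pair of priors.
\end{definition}

Equation (\ref{link}) is Wren's (A1). It is imposed there for all $\alpha$ and $\hat\alpha$, with an overall constant in the maps absorbing the priors. Here $g_0$ carries that constant, and no regularity of $g_0$ is assumed.

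\section{Main Results and Proof}\label{main}

\begin{lemma}\label{l1}
The second test is inferentially redundant with respect to the first if and only if there are constants $\gamma>0$ and $c_n>0$ such that, almost surely, for all $m<n$,
\begin{equation}\label{power}
\hat L_n=c_nL_n^\gamma,\qquad \hat L_{n|m}=\frac{c_n}{c_m}L_{n|m}^\gamma .
\end{equation}
In that case
\begin{equation}\label{norm}
E_o[L_n^\gamma]=\frac1{c_n},\qquad E_o[L_{n|m}^\gamma\mid\mathcal F_m]=\frac{c_m}{c_n}.
\end{equation}
Redundancy is mutual, and the tests can be labelled so that $\gamma\le1$. Both quantities in (\ref{norm}) are then at most $1$.
\end{lemma}

\begin{proof}
Appendix~\ref{appA} derives (\ref{power}) from (\ref{link}). Conversely, (\ref{power}) gives (\ref{link}) with $g_n(x)=c_nx^\gamma$ and $g_0(x)=x^\gamma$. Substituting (\ref{power}) into (\ref{mean}) gives (\ref{norm}). Solving (\ref{power}) for $L_n$ gives a power law with exponent $1/\gamma$, so redundancy is mutual and one labelling has $\gamma\le1$. The bounds then follow from (\ref{mean}) and the concavity of $x^\gamma$.
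\end{proof}

Suppose now that the second test is path-independent to the first. Passing from beliefs to LRs, we have $\hat L_n=F(L_n)$ for one continuous $F$. By (\ref{power}), $F(x)=c_nx^\gamma$ on $\Supp(L_n)$. A point of $\Supp(L_1)$ lies in all these supports, so $c_n=c_1$ for every $n$. Hence, by (\ref{mean}) and (\ref{norm}),
\[
E_o[L_{n|1}^\gamma]=1=\big(E_o[L_{n|1}]\big)^\gamma,\qquad n>1.
\]
If $\gamma\ne1$, then $x^\gamma$ is strictly concave or strictly convex, and equality in Jensen's inequality forces $L_{n|1}=1$ almost surely. Then $L_n=L_1>0$ for all $n$, contrary to $L_n\to0$ under the null. So $\gamma=1$, and (\ref{norm}) gives $c_n=1$. This proves:

\begin{proposition}\label{p1}
If one test is path-independent to the other, then $\hat L_n=L_n$ almost surely for every $n$. The two tests thus have the same model and differ at most in their priors.
\end{proposition}

\begin{remark}\label{samemap}
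The nesting of supports served only to make $c_n$ constant. If $g_1=g_2=\cdots$, this follows directly from formula (\ref{sup}) below, and the conclusion holds with no condition on supports.
\end{remark}

\begin{remark}
For rich i.i.d.\ tests, one pair of priors suffices in Proposition~\ref{p1}. Let the data be i.i.d.\ under each model, so that Wren's density condition makes $\bigcup_m\Supp(L_m)$ dense in $\Rp$. Suppose only that $\hat L_n=F(L_n)$ for all $n$, with $F:\Rp\to\Rp$ continuous. Then
\[
F(L_mL_{m+n|m})=F(L_m)\,\hat L_{m+n|m},
\]
and under the null $(L_{m+n|m},\hat L_{m+n|m})$ is a copy of $(L_n,\hat L_n)$ independent of $L_m$. The set of $\alpha$ for which $F(\alpha L_n)=F(\alpha)\hat L_n$ almost surely is closed, and by Fubini's theorem it carries the law of each $L_m$. It is therefore all of $\Rp$. So (\ref{link}) holds with every $g_n=F$, and Remark~\ref{samemap} applies.
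\end{remark}

\begin{remark}
Appendix~\ref{appA} does not use item~\ref{null} of Section~\ref{st}, so (\ref{power}) also holds for tests with different null models (cf.\ Wren's Remark 3). The shared null cannot simply be dropped from Proposition~\ref{p1}. For $\mu,\hat\mu>0$, unit-variance Gaussian tests of mean $\mu$ against $-\mu$, and of $\hat\mu$ against $-\hat\mu$, satisfy $\hat L_n=L_n^{\hat\mu/\mu}$.
\end{remark}

\section{Implications for Decisions and Inferential Error}

We recall how Wren applies the result. Take two redundant tests, with the supports of $\pi_n$ nested. Consider a decision $u(\hat\pi_n)$ and a state variable $v(\pi_n)$, where $u$ and $v$ are continuous and $u$ is injective (some such restriction is needed to exclude constant decisions). Suppose $u(\hat\pi_n)=f(v(\pi_n))$ for one continuous $f$. Evaluating at a common support point and cancelling $u$ gives $c_n=c_1$ as before, and so $\hat L_n=L_n$. If the models differ, the decision must therefore be path-dependent with respect to the state variable.

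Now let the second test be the objective one, with posterior $p_n$, and put $\rho=\hat\alpha/\alpha$. Had the first test started from the correct prior, its belief would be $\check\pi_n=\rho\pi_n/(1-\pi_n+\rho\pi_n)$. Its error thus splits as
\[
p_n-\pi_n=\frac{(\rho-1)\,\pi_n(1-\pi_n)}{1+(\rho-1)\pi_n}+(p_n-\check\pi_n).
\]
The first term is a path-independent bias of fixed sign. If the second term is path-independent, then so is $p_n$, and Proposition~\ref{p1} makes that term vanish.

\appendix

\section{Proof of Lemma \ref{l1}}\label{appA}

\begin{proof}[Proof that (\ref{link}) implies (\ref{power})]
We first dispose of null sets. Keep only the paths on which (\ref{link}) holds for all $n$ and all rational $\alpha$. By item~\ref{equiv} they have full measure under both $\mathbf P_\theta$ and $\mathbf P_{\theta_o}$. On these paths the continuous functions $\alpha\mapsto g_n(\alpha L_n)/\hat L_n$ agree on the rationals, so they are all one function. Taking it as $g_0$, we may assume that $g_0$ is continuous and that (\ref{link}) holds identically.

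\emph{The exponent.} By item~\ref{resolve}, both LRs tend to $\infty$ along some path $\omega$ and to $0$ along some path $\omega'$. So at a late enough date $k$ we can write
\[
\frac{L_k(\omega)}{L_k(\omega')}=r,\qquad
\frac{\hat L_k(\omega)}{\hat L_k(\omega')}=r^\gamma,
\qquad\text{with } r>1,\ \gamma>0 .
\]
Prior $r\alpha$ on $\omega'$ and prior $\alpha$ on $\omega$ give $g_k$ the same argument. By (\ref{link}), $g_0(r\alpha)\hat L_k(\omega')=g_0(\alpha)\hat L_k(\omega)$, that is, $g_0(r\alpha)=r^\gamma g_0(\alpha)$. Thus $g_0(\alpha)/\alpha^\gamma$ takes all its values on $[1,r]$, and is bounded.

\emph{The constants.} Put $M_n=\sup_{x>0}g_n(x)/x^\gamma$ for $n\ge0$, so that $0<M_0<\infty$. Divide (\ref{link}) by $(\alpha L_n)^\gamma$:
\[
\frac{g_n(\alpha L_n)}{(\alpha L_n)^\gamma}
=\frac{g_0(\alpha)}{\alpha^\gamma}\cdot\frac{\hat L_n}{L_n^\gamma}.
\]
On any fixed path, $\alpha L_n$ runs through $\Rp$ as $\alpha$ does. Taking the supremum over $\alpha$ gives $M_n=M_0\,\hat L_n/L_n^\gamma$. Hence $0<M_n<\infty$ and
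\begin{equation}\label{sup}
\hat L_n=c_nL_n^\gamma,\qquad c_n=M_n/M_0 .
\end{equation}
Dividing by the same identity at date $m$ gives the second half of (\ref{power}).
\end{proof}

\begin{remark}
The proof also covers continuous time. For any $t>0$, apply it to the dates $\mathbb N\cup\{t\}$. The exponent does not depend on $t$, because $L_k$ is non-constant at some integer date $k$ and (\ref{sup}) at that date determines $\gamma$.
\end{remark}

\section{Common Tests Linked at Fixed Priors}\label{appB}

This appendix is not used above. It shows that Lemma~\ref{l1} and Proposition~\ref{p1} both fail for common tests if (\ref{link}) is required at only one pair of priors. The two test models will be a Markov chain and a bounded Doob $h$-transform of it.

Let $d(x)$ be the distance from $x$ to $2\mathbb Z$, and put $h(x)=(3+2d(x))/4\in[\frac34,\frac54]$. Define a kernel $K$ on $\mathbb R\setminus\mathbb Z$ as follows. From $x$, draw $U\in(0,1)$ from the Beta law with parameters $d(x)$ and $1-d(x)$, whose mean is $d(x)$. Then draw the next state $Y$ from the set $\{y:d(y)=U\}=\pm U+2\mathbb Z$, with probabilities proportional to $w(y)=e^{-(y-t)^2}$.

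To choose $t$, consider $\phi(t)=E[e^{-Y}\mid U]$. It satisfies $\phi'(t)=2\operatorname{Cov}(Y,e^{-Y}\mid U)<0$ and $\phi(t+2)=e^{-2}\phi(t)$. So exactly one $t=t(x,U)$ gives $\phi(t)=e^{-x}$, and it is continuous in $(x,U)$ by the implicit function theorem. With this choice $K(x,\cdot)$ charges every open interval, and
\[
\int e^{-y}K(x,dy)=e^{-x},\qquad \int h(y)K(x,dy)=h(x).
\]
Let the data $X_1,X_2,\dots$ be a Markov chain started at $X_0=\frac12$, with kernel
\[
K(x,dy)\ \text{ under }Q_\theta,\qquad
\frac{h(y)}{h(x)}K(x,dy)\ \text{ under }\hat Q_\theta,\qquad
e^{x-y}K(x,dy)\ \text{ under }Q_{\theta_o}.
\]
Set $\mathbf P_\theta=Q_\theta$ and $\mathbf P_{\theta_o}=Q_{\theta_o}$. Since $h(X_0)=1$,
\[
L_n=e^{X_n-1/2},\qquad \hat L_n=L_nh(X_n)=F(L_n),\qquad
F(x):=x\,h(\tfrac12+\log x).
\]
The map $F$ is an increasing homeomorphism of $\Rp$, because $\log h$ has Lipschitz constant $\frac23<1$. We now check Wren's conditions.

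\begin{enumerate}
\item \emph{Homogeneity and equivalence.} The three kernels do not depend on time and are mutually equivalent. The density of $\hat Q_\theta$ with respect to $Q_\theta$ lies in $[\frac34,\frac54]$ on every $\mathcal F_n$, so $\hat Q_\theta\sim Q_\theta=\mathbf P_\theta$ on $\mathcal F_\infty$ as well.

\item \emph{Singularity and resolution.} Since $w(y-2)w(y+2)=e^{-8}w(y)^2$, one of the points $y\pm2$ has weight at least $e^{-4}w(y)$. Each of the cosets $\pm U+2\mathbb Z$ has at most one point in $(x-1,x+1)$. Under $K$, therefore, a step has length at least $1$ with probability at least $(1+e^4)^{-1}$, whatever the state. So $Q_\theta$-almost surely there are infinitely many such steps, and $X_n$ has no finite limit. The positive $Q_\theta$-martingale $1/L_n=e^{1/2-X_n}$ has a finite limit, which must then be $0$. Hence $Q_\theta\perp Q_{\theta_o}$ and $\hat Q_\theta\perp Q_{\theta_o}$, and both tests resolve correctly.

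\item \emph{Richness.} Given any earlier state, the law of $X_n$ charges every open interval. So for both tests all supports and conditional supports of the LRs equal $\Rp$. This gives nested supports and Wren's overlap and density conditions (equations (5) and (6) there).
\end{enumerate}

The two tests are thus common. At any fixed pair of priors, each belief process is path-independent with respect to the other in the sense of Definition~\ref{dPI}. Yet $F(x)/x$ is bounded and non-constant, so $F$ is not a multiple of a power, and the tests are different.

\begin{thebibliography}{9}

\bibitem[Campbell and Engelund(2026)]{CE}
Campbell, S. and Engelund, K.K. 2026. Embedding martingale diffusions as binary posteriors in sequential inference. arXiv:2607.20373.

\bibitem[Chambers et al.(2023)]{CMR}
Chambers, C.P., Masatlioglu, Y. and Raymond, C. 2023. Coherent distorted beliefs. arXiv:2310.09879.

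\bibitem[Genest(1984)]{Genest}
Genest, C. 1984. A characterization theorem for externally Bayesian groups. \textit{Annals of Statistics} \textbf{12}, 1100--1105.

\bibitem[Sornette(1998)]{Sornette}
Sornette, D. 1998. Discrete scale invariance and complex dimensions. \textit{Physics Reports} \textbf{297}, 239--270.

\bibitem[Wren(2025)]{Wren}
Wren, K.K. 2025. A note on inferential decisions, errors and path-dependence. arXiv:2507.05634 (revised version).

\end{thebibliography}

\end{document}
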